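# Proximity Gaps for Every Linear Code from O(log log l) Challenges

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch proximity test replaces $l$ words by a random linear combination of them. For arbitrary linear codes, mutual correlated agreement within the 1.5 Johnson bound was known to be attainable with $\log_2 l$ random field elements. We attain it with $O(\log\log l)$ field elements. The construction is explicit and independent of the code. At any fixed slack from the bound, its error is $l^{o(1)}n/q$ for codes of length $n$ over $\mathbb F_q$. With constant slack, error and loss of agreement, it needs only $O(\log l)$ random bits, which is optimal, once $q\ge \operatorname{polylog}(l)$.

The construction folds symmetric polynomials. One such fold uses one challenge, turns $l$ words into $O(l^{2/3})$ words, and has mutual correlated agreement within the full Johnson bound for every linear code.

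We also determine the radius of every nondegenerate compressing fold whose coefficients are polynomials in one challenge. Over all codes of distance $\Delta$, and with a small constant loss, the number of bad challenges stays bounded up to $1-(1-\Delta)^{1/t}$ and no further, where the integer $t$ is defined by ranks. Finally, $\Omega(\log\log l)$ steps are necessary in any chain of such folds in which each step has a bounded number of bad challenges.

## 1 Introduction

Linear codes are the basis of many succinct proof systems. A prover commits to words $u_1,\dots,u_l\in\mathbb F_q^n$, and a verifier must check that they are jointly close to a code $C$. Following [RVW13, AHIV17], the verifier checks a random combination instead. The strongest standard guarantee for this step is *mutual correlated agreement* (MCA) [ACFY24]: with high probability, on every large set where the combination agrees with a codeword, each $u_j$ does too.

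Gao, Kan and Li [GKL24] established MCA for every linear code of relative distance $\Delta$ within the 1.5 Johnson bound $1-(1-\Delta)^{1/3}$, with error linear in $n$. They use $l-1$ independent coefficients. Tensor products reduce this to $\log_2 l$ challenges. The powers of a single challenge work well for Reed–Solomon codes, but for general codes their known radius tends to zero as $l$ grows [BCGM26].

This leaves two questions. *How much randomness does a proximity gap for all linear codes require? Which property of the coefficients determines the radius?*

### 1.1 Our results

We allow a *loss* $\sigma\ge0$: the words $u_j$ need only agree with codewords on all but $\sigma n$ points of the agreement set. The case $\sigma=0$ is ordinary MCA. Put $N_\sigma=\min(n,1/\sigma)$, with $N_0=n$.

**Theorem 1 (Informal).** *There is an explicit combination of $l$ words, using $O(\log\log l)$ field elements, with the following property. For every linear code with $(1-\delta-\sigma)^3\ge1-\Delta+\eta$, its MCA error at radius $\delta$ and loss $\sigma$ is at most $l^{o(1)}N_\sigma/(\eta^2q)$.*

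*Error $\epsilon$ can be reached with $O(\log l+\log A\log\log A)$ random bits, where $A=\max(4,N_\sigma/(\eta\epsilon))$, provided $q\ge\operatorname{poly}(A,\log l)$.*

See Theorem 5 and Corollary 1. For lossless MCA with $l,1/\epsilon\le\operatorname{poly}(n)$ and fixed $\eta$, the seed shrinks from $O(\log^2n)$ to $O(\log n\log\log n)$ bits. The main tool is a fold that outputs several words.

**Theorem 2 (Informal).** *One challenge folds $\binom{d+3}{3}$ words into $\binom{d+2}{2}$ words so that, for every linear code with $(1-\delta)^2\ge1-\Delta+\eta$, at most $d(N_\sigma/\eta+1/(2\eta^2))$ challenges are bad.*

See Theorem 6. The smallest instance is
$$(u_0,u_1,u_2,u_3)\mapsto(u_0+zu_1,\;u_1+zu_2,\;u_2+zu_3).$$
The square root here and the cube root in [GKL24] are cases of one rule.

**Theorem 3 (Informal).** *Let $M(X)$ be a $w\times l$ polynomial matrix with $w<l$ and columns linearly independent over $\mathbb F_q$. There is an integer $t\ge2$, defined by ranks, such that the following hold for the fold $U\mapsto M(z)U$.*

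- *Below radius $1-(1-\Delta)^{1/t}$, every code has $O(N_\sigma)$ bad challenges.*
- *Above it, for $\sigma<\delta(1-\delta)$ and large $q$, some code has $\Omega(q^{1/t})$ bad challenges.*

*The constants depend only on $l$, the degree of $M$ and the slack.*

See Theorem 9. It follows from a criterion for arbitrary, not necessarily polynomial, coefficients (Theorems 7 and 8).

**Theorem 4 (Informal).** *Consider chains of one-challenge polynomial folds from $l$ words to one, over a sufficiently large field. If every step must reach the 1.5 Johnson bound in the sense of Theorem 3, the least number of steps is $\log_2\log_2l+O(1)$.*

*In large characteristic, $\Omega(\log\log l)$ steps are needed at any fixed distance and radius, with loss $\sigma<\delta(1-\delta)$, even if each step need only have error $o(1)$ as $q\to\infty$, uniformly in $n$.*

See Theorems 10 and 11. Our lower bounds have two limits. They use long codes, so they concern error bounds that are independent of $n$. Also, Theorem 4 concerns chains whose steps are separately sound. We do not know whether some other generator could use $O(1)$ field elements.

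### 1.2 Related work

The cube root first appeared, with a loss, in DEEP-FRI [BGKS20], together with an example where it is tight. MCA at this radius is treated in [GKL24, Zei24, BCGM26]. Diamond and Posen [DP24] introduced testing with logarithmically many challenges. Bordage, Chiesa, Guan and Manzur [BCGM26] proved that all polynomial generators have MCA, at a radius depending on the generator, and set the goal of characterizing the generators with this property. The tensor generator has the shortest seed we know of in earlier work at the 1.5 Johnson bound.

| Coefficients | Challenges | Output words | Radius | Error |
|---|---|---|---|---|
| Independent [GKL24] | $l-1$ | 1 | $1-(1-\Delta)^{1/3}$ | $O(ln/q)$ |
| Tensor [BCGM26] | $\log_2l$ | 1 | $1-(1-\Delta)^{1/3}$ | $O(n\log l/q)$ |
| Powers [BCGM26] | 1 | 1 | $1-(1-\Delta)^{1/(l+1)}$ | $O_l(n/q)$ |
| This work | $O(\log\log l)$ | 1 | $1-(1-\Delta)^{1/3}$ | $l^{o(1)}n/q$ |
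| This work | $O(\log\log l)$ | 3 | $1-(1-\Delta)^{1/2}$ | $l^{o(1)}n/q$ |

*Table 1: Lossless MCA for every linear code, at fixed slack from the stated radius.*

Larger radii are known for special families, including Reed–Solomon codes [BCIKS20, BCHKS25, Jer26] and subspace-design codes [GG25]. Two recent works modify the test. ListFold [LF26] reaches the Johnson radius for candidates that satisfy three out-of-domain evaluations. The affine combiners of [CWYZ26] reduce the error for Reed–Solomon codes.

We borrow several ideas:

- The use of Corrádi's lemma and the count of sunflower petals follow [GKL24]. The count of triples in Lemma 6 follows [BGKS20].
- Gluing consistent restrictions of a bivariate polynomial is standard in verifiable secret sharing [BGW88, CDM00].
- Near-transitivity of a consistency graph is due to Raz and Safra [RS97]. Our cover of that graph by cliques is the argument used for $c$-closed graphs in [KKS20].
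- Repeated re-encoding at lower degree is familiar from low-error PCPs [DHK15].
- Lemma 8 uses Abel's classical method of eliminating unknown functions by differentiation.

### 1.3 Applications

In the test of [AHIV17], the verifier sends coefficients, the prover replies with the claimed combination as a codeword, and the verifier opens $k$ random columns. If the batch is more than $\delta$-far from the interleaved code, the verifier accepts with probability at most the lossless MCA error plus $(1-\delta)^k$.

Theorem 5 shortens the first message to $O(\log\log l)$ field elements for every linear code. Its three-word version triples the prover's reply, and lets the second term approach $(1-\Delta)^{k/2}$ instead of $(1-\Delta)^{k/3}$. This saves about a third of the opened columns.

## 2 Technical overview

### 2.1 Pairs instead of triples

Each bad challenge $z$ comes with an agreement set $B_z$ of density at least $1-\delta$. Any $t$ of these sets meet, on average, in density at least $(1-\delta)^t$. When the intersection has density above $1-\Delta$, every linear relation among the $t$ folded words also holds among their codewords.

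The shortest relation among the words $u_0+zu_1$ involves three challenges. This is the source of the cube root.

Now arrange the words as the coefficients of a symmetric polynomial $U(X_1,X_2,X_3)$, and fold by setting $X_3=z$. Two challenges already satisfy a relation, namely $U(X,z,z')=U(X,z',z)$. We show that these relations force almost all bad challenges into a few families, each explained by one tuple of codewords.

### 2.2 Recursion

The fold takes about $d^3/6$ words to about $d^2/2$. We regard the output as a new symmetric polynomial in three variables, of smaller degree, and repeat. After $O(\log\log l)$ steps a constant number of words remain. Only the last few steps, which combine these into one word, need the 1.5 Johnson bound.

### 2.3 Obstructions

Suppose that, modulo some subspace, many challenges have no relations of length at most $t$. We then give them independent random agreement sets and build a code around them. A Ramsey argument shows that this is the only obstruction. Bounding how many short relations a polynomial matrix can have gives the lower bounds.

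## 3 Preliminaries

### 3.1 Linear codes and combiners

Write $\mathbb F=\mathbb F_q$. Throughout, $\delta,\Delta,\eta\in(0,1)$, $\sigma\in[0,1)$ and $\rho=1-\Delta$. The code $C\subseteq\mathbb F^n$ is linear of distance at least $\Delta$. Thus two codewords that agree on more than $\rho n$ coordinates are equal.

A batch is a matrix $U\in\mathbb F^{l\times n}$ whose rows are words. We write $U[B]$ for its restriction to the columns in $B$, and $C^l$ for the batches whose rows lie in $C$.

**Definition 1.** A *combiner* is a map $M:S\to\mathbb F^{w\times l}$ on a finite set of seeds. A seed $z$ is *$(\delta,\sigma)$-bad* for $U$ if there is a *witness* $B\subseteq[n]$ such that

- $|B|\ge(1-\delta)n$ and $(M(z)U)[B]\in C^w[B]$;
- no $B'\subseteq B$ with $|B'|\ge|B|-\sigma n$ satisfies $U[B']\in C^l[B']$.

The *error* of $M$ on $C$ is the maximum over $U$ of the fraction of bad seeds.

Padding a batch with zero rows does not affect the second condition. We use such padding freely.

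### 3.2 Three counting lemmas

**Lemma 1.** *Let $B_1,\dots,B_N\subseteq[n]$ have size at least $an$. The average of $|B_{j_1}\cap\dots\cap B_{j_t}|$ over $[N]^t$ is at least $a^tn$. If $a^2\ge\rho+\eta$ and all pairwise intersections have size at most $\rho n$, then $N\le1/\eta$.*

*Proof.* Let $p_i$ be the fraction of the sets that contain $i$. The average is $\sum_ip_i^t$, which is at least $a^tn$ by convexity. For $t=2$ this gives $a^2\le1/N+\rho$. □

**Lemma 2.** *Suppose each nonzero $x\in\mathbb F^l$ satisfies $M(z)x=0$ for at most $d$ seeds. Fix $c\in C^l$. At most $dN_\sigma$ bad seeds $z$ have a witness $B_z$ on which $M(z)U$ agrees with $M(z)c$.*

*Proof.* Let $D$ be the set of columns where $U$ and $c$ agree. Taking $B'=B_z\cap D$ in Definition 1 shows that $|B_z\setminus D|>\sigma n$. Hence $|B_z\setminus D|\ge n/N_\sigma$. If $i\in B_z\setminus D$, then $M(z)$ kills the nonzero column $(U-c)[i]$. So each $i$ lies in at most $d$ of the sets $B_z\setminus D$. □

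**Lemma 3.** *Let $M_1,\dots,M_r$ have errors $\epsilon_1,\dots,\epsilon_r$ at $(\delta+\sigma,\sigma/r)$. With independent seeds, $M_r\cdots M_1$ has error at most $\sum_j\epsilon_j$ at $(\delta,\sigma)$.*

*Proof.* Put $U_0=U$ and $U_j=M_j(z_j)U_{j-1}$. Except with probability $\sum_j\epsilon_j$, no $z_j$ is bad for $U_{j-1}$. In that case take an agreement set for $U_r$ of size at least $(1-\delta)n$ and pass it back through the steps. Each step removes at most $\sigma n/r$ points, so the size never drops below $(1-\delta-\sigma)n$. □

## 4 Main proof

**Theorem 5.** *Let $l\ge2$, let $d\ge(1+\log_2l)^2$ be an integer, and let $S\subseteq\mathbb F$ be nonempty. There is an explicit polynomial map $G:S^r\to\mathbb F^{1\times l}$ with*
$$r\le\frac{2\log l}{\log d}+\log_{3/2}\log_2d+9$$
*and the following property. For every linear code with $(1-\delta-\sigma)^3\ge\rho+\eta$, the error of $G$ at $(\delta,\sigma)$ is at most*
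$$\frac{2r^2d\,N_\sigma}{\eta^2|S|}.\tag{1}$$
*There is also a map into $\mathbb F^{3\times l}$, with $64$ in place of $9$, for which (1) holds whenever $(1-\delta-\sigma)^2\ge\rho+\eta$.*

For large $l$, take $d=\lceil l^{1/\log_2\log_2l}\rceil$ and $S=\mathbb F$. This gives the first part of Theorem 1.

**Corollary 1.** *Let $\epsilon\in(0,1)$ and $A=\max(4,N_\sigma/(\eta\epsilon))$. Suppose $q\ge c_0(A+\log_2^2l)^4$, for a suitable absolute constant $c_0$. Then both maps reach error $\epsilon$ with $O(\log l+\log A\log\log A)$ random bits.*

*Proof.* Take $d=\lceil\max(A,(1+\log_2l)^2)\rceil$. Then $r^2=O(d)$ and $N_\sigma/(\eta^2\epsilon)\le A^2\le d^2$. So (1) is at most $\epsilon$ for a set $S$ whose size is a power of two and is $O(d^4)$. The seed has $O(r\log d)=O(\log l+\log d\log\log d)$ bits, which is within the claimed bound. □

At least $\log_2((l-1)/\epsilon)$ bits are necessary for one output word, as soon as some word $y$ is more than $\sigma$-far from $C$. Indeed, any $l-1$ coefficient vectors kill a common nonzero column vector $x$, and their seeds are all bad for $U=xy$. So Corollary 1 is optimal up to a constant factor when $\sigma,\eta,\epsilon$ are positive constants.

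### 4.1 Symmetric folding

For $d\ge1$, let $\mathrm{Sym}(m,d)$ be the space of symmetric polynomials in $m$ variables with degree at most $d$ in each. Its coefficients are indexed by multisets of size $m$ from $\{0,\dots,d\}$, so its dimension is $\binom{m+d}{m}$. We identify a batch of this many words with a symmetric polynomial $U(X_1,\dots,X_m)$ with coefficients in $\mathbb F^n$.

**Definition 2.** The combiner $\mathrm{Fold}_{m,d}$ sends $U$ to $U(X_1,\dots,X_{m-1},z)$, where $z\in\mathbb F$ is the seed. In coordinates, the output word indexed by a multiset $J$ is $\sum_{j=0}^dz^ju_{J+\{j\}}$.

A nonzero polynomial in $\mathrm{Sym}(m,d)$ is killed by at most $d$ seeds, so Lemma 2 applies.

**Theorem 6.** *Let $m\ge3$ and $(1-\delta)^2\ge\rho+\eta$. For every $U$, the number of $(\delta,\sigma)$-bad seeds of $\mathrm{Fold}_{m,d}$ is at most*
$$d\left(\frac{N_\sigma}{\eta}+\frac1{2\eta^2}\right).$$

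For each bad $z$, fix a witness $B_z$. Fix also a symmetric polynomial $c_z$ in $m-1$ variables, of degree at most $d$ in each and with coefficients in $C$, that agrees with $U(\cdot,z)$ on $B_z$. Here a dot stands for the remaining variables.

Join distinct bad seeds $z,z'$ by an edge if
$$c_z(\cdot,z')=c_{z'}(\cdot,z).\tag{2}$$

**Lemma 4.** *Independent sets in this graph have size at most $1/\eta$. Two distinct nonadjacent vertices have at most $d$ common neighbours.*

*Proof.* On $B_z\cap B_{z'}$, both sides of (2) agree with $U(\cdot,z,z')$. Their coefficients are codewords, so (2) holds if $|B_z\cap B_{z'}|>\rho n$. Lemma 1 now gives the first claim.

For nonadjacent $z,z'$, let $g=c_z(\cdot,z')-c_{z'}(\cdot,z)$. This is a nonzero polynomial in $m-2\ge1$ variables. If $y$ is a common neighbour, then symmetry and (2) give
$$c_z(\cdot,y,z')=c_y(\cdot,z,z')=c_{z'}(\cdot,y,z).$$
Thus $g(\cdot,y)=0$, which holds for at most $d$ values of $y$. □

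**Lemma 5.** *Every clique has size at most $dN_\sigma$.*

*Proof.* Let $Z$ be a clique. Since $N_\sigma\ge1$, we may assume that it contains a subset $Z_0$ of size $d+1$. Interpolate in $X_m$ to get a polynomial $c$, with coefficients in $C$ and degree at most $d$ in each variable, such that $c(\cdot,z)=c_z$ for $z\in Z_0$.

The polynomial $c$ is symmetric in its first $m-1$ variables. By (2), $c(\cdot,z,z')=c(\cdot,z',z)$ on $Z_0\times Z_0$, and therefore identically. So $c$ is symmetric.

For $y\in Z$ and $z\in Z_0$,
$$c(\cdot,z,y)=c(\cdot,y,z)=c_z(\cdot,y)=c_y(\cdot,z).$$
This holds for $d+1$ values of $z$, so $c(\cdot,y)=c_y$ for every $y\in Z$. Apply Lemma 2 to $c$. □

*Proof of Theorem 6.* Let $I$ be an independent set of maximum size. Every other vertex has a neighbour in $I$. By Lemma 4, at most $d\binom{|I|}2\le d/(2\eta^2)$ vertices have two or more.

For $z\in I$, consider $z$ together with the vertices whose only neighbour in $I$ is $z$. This set is a clique: two nonadjacent members could replace $z$ and enlarge $I$. These at most $1/\eta$ cliques cover the remaining vertices. Lemma 5 completes the proof. □

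### 4.2 Folding along a line

A *line step* sends $(U_0,U_1)$, with $U_0,U_1\in\mathbb F^{w\times n}$, to $U_0+zU_1$. Bounds of the following kind are known [BGKS20, GKL24, BCGM26]. We include a proof of the form we need.

**Lemma 6.** *If $(1-\delta)^3\ge\rho+\eta$, a line step has at most $2N_\sigma/\eta$ bad seeds.*

*Proof.* Suppose there are $N$ bad seeds, with witnesses $B_z$ and matching tuples $c_z\in C^w$. For $z_1\ne z_2$, let $b_0+Xb_1$ be the line through $(z_1,c_{z_1})$ and $(z_2,c_{z_2})$. On $B_{z_1}\cap B_{z_2}$ we have $U_0=b_0$ and $U_1=b_1$.

If $|B_{z_1}\cap B_{z_2}\cap B_{z_3}|>\rho n$, it follows that $c_{z_3}=b_0+z_3b_1$. Lemma 2 allows at most $N_\sigma$ such $z_3$. Counting also the triples with $z_1=z_2$, Lemma 1 gives $(1-\delta)^3\le\rho+(1+N_\sigma)/N$. □

### 4.3 Proof of Theorem 5

The map is a composition in three phases.

*Phase 1.* Put $m=\max(2,\lceil2\log l/\log d\rceil)$. The assumption on $d$ gives $m\le\sqrt d$. Hence
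$$\binom{m+d}m\ge(d/m)^m\ge d^{m/2}\ge l.$$
Pad the batch to $\mathrm{Sym}(m,d)$ and fold $m-2$ times. This leaves $\binom{d+2}2\le3d^2$ words.

*Phase 2.* While the current number $k$ of words exceeds 64, take the least $e$ with $\binom{e+3}3\ge k$, pad, and apply $\mathrm{Fold}_{3,e}$. By induction $e\le d$.

The new number of words is $k'=\binom{e+2}2\le3e^2$. Minimality of $e$ gives
$$k>\binom{e+2}3=\frac{ek'}3\ge(k'/3)^{3/2}.$$
So $k'/27<(k/27)^{2/3}$. Initially $k/27\le d^2$, so this phase has at most $\log_{3/2}\log_2d+3$ steps.

*Phase 3.* Pad to 64 words. For one output word, apply six line steps. For three output words, view the batch in $\mathrm{Sym}(63,1)$ and fold 61 times, ending in $\mathrm{Sym}(2,1)$.

The number $r$ of steps is as claimed. Every symmetric fold used has at least three variables and degree at most $d$. Also $N_{\sigma/r}\le rN_\sigma$. By Theorem 6 and Lemma 6, each step has at most $2rdN_\sigma/\eta^2$ bad seeds at $(\delta+\sigma,\sigma/r)$. Lemma 3 gives (1). The three-word map has no line steps, so it needs only the Johnson condition. □

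### 4.4 Numerical example

For $l=2^{20}$, use $\mathrm{Fold}_{3,e}$ with $e=183,45,17,9,5$, followed by five line steps. The numbers of words are
$$2^{20}\to17020\to1081\to171\to55\to21\to11\to6\to3\to2\to1.$$
This uses ten challenges, where the tensor generator uses twenty. For $n=2^{24}$, $\eta=2^{-6}$ and $\sigma=0$, the error is at most $\big(259(2^{30}+2^{11})+10\cdot2^{30}\big)/q<2^{39}/q$.

## 5 The exact radius of a combiner

Let $W_z\subseteq\mathbb F^l$ be the row space of $M(z)$. Subspaces are *independent* if their sum is direct.

**Definition 3.** A set $Z$ of seeds is *$t$-free* if there is a proper subspace $V\subset\mathbb F^l$ such that

- $V+W_z\ne\mathbb F^l$ for every $z\in Z$;
- for any at most $t$ distinct seeds in $Z$, the images of their spaces $W_z$ in $\mathbb F^l/V$ are independent.

### 5.1 Upper bound on the number of bad seeds

**Theorem 7.** *Let $t\ge2$ and $(1-\delta)^t\ge\rho+\eta$. Suppose every $t$-free set has size at most $\phi$. Then every batch has at most $K_0+2\phi N_\sigma/\eta$ bad seeds, where $K_0$ depends only on $t,l,\phi,\eta$.*

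Fix $U$. For $B\subseteq[n]$, define the subspace
$$V(B)=\{\lambda\in\mathbb F^l:(\lambda U)[B]\in C[B]\}.$$
It can only grow when $B$ shrinks. Fix a witness $B_z$ for each bad seed, so that $W_z\subseteq V(B_z)$.

**Lemma 7.** *Under the hypotheses of Theorem 7, for a suitable $K_0$, among any $K_0$ bad seeds there is a seed $z$ for which some set $D$ satisfies $V(D)=\mathbb F^l$ and $|B_z\setminus D|\le\eta n/4$.*

*Proof.* By Lemma 1, any more than $2t^2/\eta$ seeds include $t$ distinct seeds whose witnesses meet in at least $(\rho+\eta/2)n$ points. By Ramsey's theorem for $t$-sets, we may pass to a set $Z$ in which every $t$ seeds have this property. We can make $Z$ as large as we wish by increasing $K_0$.

Put $\beta=\eta/(8l)$ and start with $D=[n]$. After $j$ stages we will have shrunk $Z$ and $D$ so that
$$\dim V(D)\ge j,\qquad|B_z\setminus D|\le2\beta jn\quad(z\in Z).$$
We stop when $V(D)=\mathbb F^l$, which takes at most $l$ stages. Consider a stage in which $V=V(D)$ is proper.

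*Relations pass to the errors.* Any at most $t$ of the sets $B_z\cap D$ meet in more than $\rho n$ points. In particular, for $\lambda\in V+W_z$ there is a unique codeword $c_z(\lambda)$ that agrees with $\lambda U$ on $B_z\cap D$. Put $e_z(\lambda)=\lambda U-c_z(\lambda)$. This is linear in $\lambda$, and it vanishes on all of $D$ when $\lambda\in V$.

For $Y\subseteq Z\setminus\{z\}$, let $\Lambda(z,Y)$ be the sum of the spaces
$$(V+W_z)\cap(V+W_{y_1}+\dots+W_{y_s}),\qquad0\le s<t,\quad y_1,\dots,y_s\in Y.$$
Suppose $\lambda\in V+W_z$ equals $\sum_{k\le s}\lambda_k$, with $\lambda_k\in V+W_{y_k}$. The codeword $c_z(\lambda)-\sum_kc_{y_k}(\lambda_k)$ vanishes on more than $\rho n$ points, so it is zero. Hence $e_z(\lambda)=\sum_ke_{y_k}(\lambda_k)$. Therefore
$$e_z(\lambda)\text{ vanishes on }D\cap\bigcap_{y\in Y}B_y\quad\text{for all }\lambda\in\Lambda(z,Y).\tag{3}$$

*Finding robust relations.* Call $(z,Y)$ *stable* if $\Lambda(z,Y')=\Lambda(z,Y)$ for all $Y'\subseteq Y$ with $|Y'|\ge\beta|Y|$. Pick $z\in Z$ and start from $Y=Z\setminus\{z\}$. Each failure of stability lets us lower $\dim\Lambda(z,Y)$ while keeping a $\beta$ fraction of $Y$. So we reach a stable pair after at most $l$ replacements.

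If $\Lambda(z,Y)=V$, record $z$ and repeat this procedure inside $Y$. Any at most $t$ recorded seeds are independent modulo $V$: in a nontrivial relation, the earliest seed involved would have $\Lambda(z,Y)\ne V$. Since $t\ge2$, at most one recorded seed has $V+W_z=\mathbb F^l$, and the others form a $t$-free set. So at most $\phi+1$ seeds are recorded. We thus reach a stable pair $(z,Y)$ and a vector $\lambda\in\Lambda(z,Y)\setminus V$.

*Enlarging $V$.* Put $Y_i=\{y\in Y:i\in B_y\}$ and $D'=\{i\in D:|Y_i|\ge\beta|Y|\}$. By stability and (3), applied to $Y_i$, the word $e_z(\lambda)$ vanishes at every $i\in D'$. So $V(D')$ contains both $V$ and $\lambda$.

Moreover $\sum_{y\in Y}|B_y\cap(D\setminus D')|\le\beta n|Y|$. At least half of the seeds in $Y$ therefore lose at most $2\beta n$ points. Keep these seeds as the new $Z$, and replace $D$ by $D'$.

The number of operations on the seed sets is bounded in terms of $l$ and $\phi$. Each removes one seed or keeps at least a $\beta$ fraction. Hence all these sets are nonempty if $K_0$ is large enough. □

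*Proof of Theorem 7.* Let $\mathcal L$ consist of the tuples in $C^l$ that agree with $U$ on at least $(1-\delta-\eta/4)n$ columns. Since $(1-\delta-\eta/4)^2\ge\rho+\eta/2$, Lemma 1 gives $|\mathcal L|\le2/\eta$.

Call $z$ *explained* if $M(z)U$ agrees with $M(z)c$ on $B_z$ for some $c\in\mathcal L$. The seed given by Lemma 7 is explained. Indeed, the tuple $c$ that agrees with $U$ on $D$ lies in $\mathcal L$, and $|B_z\cap D|>\rho n$ forces $M(z)c$ to be the tuple matching $M(z)U$ on $B_z$. So fewer than $K_0$ bad seeds are unexplained.

The seeds that kill a fixed $x\ne0$ form a $t$-free set, with $V=x^\perp$. By Lemma 2, each $c\in\mathcal L$ explains at most $\phi N_\sigma$ bad seeds. □

### 5.2 Free sets are bad for some code

**Theorem 8.** *Let $t\ge1$, $(1-\delta)^{t+1}<\rho$ and $\sigma<\delta(1-\delta)$. Let $q$ be large in terms of $t,\delta,\rho,\sigma$. For every $t$-free set $Z$, there are a linear code of distance at least $\Delta$ and a batch for which every seed in $Z$ is $(\delta,\sigma)$-bad.*

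*Proof.* Choose $\delta'<\delta$ and $\gamma>0$ with
$$(1-\delta')^{t+1}+2\gamma<\rho,\qquad(1-\delta')^2+2\gamma<1-\delta-\sigma,$$
and assume $q\ge1/\gamma$.

Let $V$ be as in Definition 3, and use bars for images in $E=\mathbb F^l/V$. Let $Y$ be a complement of $\sum_{z\in Z}\overline W_z$ in $E$. Form the external direct sum
$$H=Y\oplus\bigoplus_{z\in Z}\overline W_z.$$
Let $\pi:H\to E$ be the sum map, and let $s$ be a linear section of $\pi$.

Sample a functional on $H$ as follows. Declare each seed *active* independently with probability $\delta'$. Use independent uniform functionals on $Y$ and on the active blocks, and zero on the other blocks. If a subspace $P\subseteq H$ has nonzero projection to $Y$, or to at least $j$ blocks, then the functional kills $P$ with probability at most $(1-\delta')^j+1/q$.

Take $n$ independent functionals as the coordinates of a map $\mathrm{Enc}:H\to\mathbb F^n$. There are finitely many subspaces. So for large $n$ we can fix an outcome in which

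- each seed is active on at most $\delta n$ coordinates;
- each such $P$ is killed by at most $((1-\delta')^j+2\gamma)n$ coordinates.

Define $C=\mathrm{Enc}(\ker\pi)$, and define $U$ by $\lambda U=\mathrm{Enc}(s(\bar\lambda))$.

*Distance.* By freeness, a nonzero element of $\ker\pi$ involves at least $t+1$ blocks. Its encoding has fewer than $\rho n$ zeros.

*Each fold is close.* For $\lambda\in W_z$, let $x$ be the copy of $\bar\lambda$ in block $z$. Then $\lambda U-\mathrm{Enc}(x)\in C$. So $M(z)U$ agrees with a tuple of codewords wherever $z$ is inactive.

*The batch is far.* Suppose $U[B]\in C^l[B]$. For each vector $b$ in a basis of $E$, choose $\kappa_b\in\ker\pi$ such that $\mathrm{Enc}(s(b)-\kappa_b)$ vanishes on $B$. The span $P$ of the vectors $s(b)-\kappa_b$ maps onto $E$. No $\overline W_z$ equals $E$, so $P$ involves $Y$ or at least two blocks. Hence $|B|<(1-\delta-\sigma)n$, and every $z\in Z$ is bad. □

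### 5.3 Polynomials in one challenge

A *polynomial combiner* is a matrix $M\in\mathbb F[X]^{w\times l}$ with seed set $\mathbb F$. It is *nondegenerate* if its columns are linearly independent over $\mathbb F$. For a subspace $V\subseteq\mathbb F^l$, let $h_V(j)$ be the rank modulo $V$ of all the rows of $M(X_1),\dots,M(X_j)$, computed over $\mathbb F(X_1,\dots,X_j)$.

**Definition 4.** The *order* of a nondegenerate $M$ is the least $t$ such that $h_V(t)<t\,h_V(1)$ for every proper subspace $V\subset\mathbb F^l$.

Nondegeneracy gives $h_V(1)\ge1$ for every proper $V$. So the order lies between $2$ and $l+1$.

**Theorem 9.** *Let $M$ be nondegenerate, with $w<l$, degree at most $d$ where $d\ge1$, and order $t$.*

1. *If $(1-\delta)^t\ge\rho+\eta$, every code and batch have at most $KN_\sigma$ bad seeds, where $K=K(l,d,\eta)$.*
2. *If $(1-\delta)^t<\rho$, $\sigma<\delta(1-\delta)$, and $q$ is large in terms of $l,d,\delta,\rho,\sigma$, then some code of distance at least $\Delta$ and some batch have at least $\lfloor(q/(3ld))^{1/t}\rfloor$ bad seeds.*

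*Proof.* For the first part, fix a proper $V$. Outside the at most $wd$ roots of a nonzero minor, $W_z$ has dimension $h_V(1)$ modulo $V$. Rank cannot increase under specialization, so any $t$ such spaces are dependent. Thus $t$-free sets have size less than $wd+t$, and Theorem 7 applies.

For the second part, by Theorem 8 it suffices to find a $(t-1)$-free set of the stated size $k$. If $t=2$, take $V=0$ and all seeds; this uses $w<l$.

If $t\ge3$, minimality gives a proper $V$ with $h_V(t-1)=(t-1)h_V(1)$. A nonzero minor of degree at most $ld$ certifies this rank. Choose $k$ uniform seeds. The probability that two coincide, or that the minor vanishes on some increasingly indexed $(t-1)$-tuple, is at most $(k^2+k^{t-1}ld)/q<1$.

For a successful choice, any $t-1$ of the images are independent and nonzero. As $t-1\ge2$, none is the whole quotient. So these seeds are $(t-1)$-free. □

**Examples.**

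- The powers $(1,X,\dots,X^{l-1})$ have order $l+1$, since $h_0(l)=l$. So the radius for powers in Table 1 is exact in the sense of Theorem 9. The case $l=2$ is the 1.5 Johnson bound.
- A line step has order at most 3, since $h_V(3)=h_V(2)$.
- $\mathrm{Fold}_{m,d}$ has order 2 for every $m\ge2$. The coefficients of $f(\cdot,X_1,X_2)$ are functionals of $f$ that lie in both generic row spaces. For any nonzero $f\in V^\perp$ one of them is nonzero, so the two spaces intersect modulo $V$.

Padding the input amounts to deleting columns of $M$. This passes to a quotient of $\mathbb F^l$, so it does not increase the order.

## 6 Lower bounds on the number of challenges

A *chain* is a composition of polynomial combiners, each with its own challenge, that takes $l\ge2$ words to one.

### 6.1 Chains within the 1.5 Johnson bound

By Theorem 9, the steps that reach the 1.5 Johnson bound are those of order at most 3.

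**Theorem 10.** *A nondegenerate combiner of order $t$ and degree at most $d$, with $q>3ld$, satisfies*
$$l\le(t-1)\binom{w+1}2.$$
*Consequently, when $q$ is this large for every step, a chain with steps of order at most 3 has at least $\log_2\log_2(2l)$ steps. There is a chain with steps of order at most 3 and at most $\lceil\log_2\log_2l\rceil+3$ steps.*

*Proof.* Put $g(j)=h_0(j)-h_0(j-1)$. By submodularity of rank and symmetry, $w\ge g(1)\ge g(2)\ge\cdots$. By interpolation and nondegeneracy, $h_0(d+1)=l$. So the $g(j)$ sum to $l$.

Suppose $g(j+1)=\dots=g(j+t)=g>0$. Choose nonzero minors certifying $h_0(j)$, $h_0(j+1)$ and $h_0(j+t)$. Their product has degree less than $q$. So it stays nonzero after substituting suitable $z_1,\dots,z_j\in\mathbb F$ for the first $j$ variables.

Then $V=\sum_{i\le j}W_{z_i}$ is proper, $h_V(1)=g$ and $h_V(t)=tg$. This contradicts the definition of order. Hence each positive value of $g$ occurs at most $t-1$ times, which proves the inequality.

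For $t\le3$, a step from $k$ words to $k'$ words satisfies $2k\le(2k')^2$. A chain of $r$ steps therefore has $2l\le2^{2^r}$.

For the construction, while there are $k>8$ words, apply $\mathrm{Fold}_{2,k'-1}$ with the least $k'$ such that $\binom{k'+1}2\ge k$. Then $k'<1+\sqrt{2k}\le2\sqrt k$, so $k'/4\le\sqrt{k/4}$. After at most $\lceil\log_2\log_2l\rceil$ steps, at most 8 words remain. Three line steps finish. □

In particular, $\mathrm{Fold}_{2,w-1}$ compresses as much as any combiner of order 2 can over a large field.

### 6.2 Chains at an arbitrary radius

Faster compression makes a constant fraction of all challenges bad.

**Theorem 11.** *Let $T\ge2$, $(1-\delta)^{T+1}<\rho$ and $\sigma<\delta(1-\delta)$. For all $l,d$ there is $c=c(l,d,T)>0$ such that the following holds when the characteristic is large in terms of these parameters. Every polynomial combiner of degree at most $d$ from $k\le l$ words to $w$ words, with $k>w(w+1)^{T-1}$, has error at least $c$ on some code of distance at least $\Delta$.*

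*Consequently, consider a chain with at most $l$ words at every stage and degrees at most $d$. If each step has error below $c$ on all such codes, the chain has at least $\log_T\log_2l$ steps.*

**Lemma 8.** *Let $F$ have characteristic zero, and let $M\in F[X]^{w\times k}$ with $k>w(w+1)^{T-1}$. There is a subspace $V\subset F^k$ with the following properties over every algebraically closed extension $\Omega$ of $F$.*

- *$V+W_z$ is proper for every $z\in\Omega$.*
- *$W_{z_1},\dots,W_{z_T}$ are independent modulo $V$ whenever $z_1,\dots,z_T$ are pairwise algebraically independent over $F$.*

*Proof.* Put $b=(w+1)^{T-1}-1$. Let $E\subset F(X)^k$ be spanned by the rows of $M,M',\dots,M^{(b)}$. Then $\dim E<k$. Define the decreasing sequence of $F(X)$-subspaces
$$E_j=\{v:v,v',\dots,v^{(j)}\in E\}.$$
Their intersection is closed under differentiation. Its reduced echelon basis therefore has constant entries, and spans a subspace $V\subset F^k$. Both $V$ and the rows of $M$ lie in $E$, so the first property follows by specialization.

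Now extend scalars to $\Omega$. Suppose $v_1+\dots+v_T\in V$, with $v_j\in W_{z_j}$ and, say, $v_1\notin V$. Let $E_j(z_1)$ be the $\Omega$-span of $E_j$ evaluated at $z_1$. A vector has *depth* $j$ if it lies in $E_j(z_1)\setminus E_{j+1}(z_1)$. The vector $v_1$ has finite depth at least $b$.

For $j\ge1$, differentiation induces an $F(X)$-linear map $E_j\to E_{j-1}/E_j$ with kernel $E_{j+1}$. So any $F$-derivation $\partial$ of $\Omega$ with $\partial z_1\ne0$ lowers a positive depth by exactly one. A monic operator $\partial^e+\sum_{i<e}a_i\partial^i$, with $a_i\in\Omega$, lowers a depth of at least $e$ by exactly $e$.

We eliminate $v_2,\dots,v_T$ in turn, by applying such operators to the whole relation. They preserve $V$. Suppose the operators applied so far have total order $s$. The current $j$-th term then lies in the row span of $M(z_j),\dots,M^{(s)}(z_j)$, which has dimension at most $w(s+1)$.

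Choose $\partial$ with $\partial z_j=0$ and $\partial z_1=1$. It preserves this span. Hence a monic operator in $\partial$ of order at most $w(s+1)$ kills the $j$-th term. Applying it multiplies $s+1$ by at most $w+1$.

After $T-1$ eliminations the total order is at most $b$. The transformed $v_1$ still has finite depth, yet the relation now says that it lies in $V$. This is a contradiction. □

*Proof of Theorem 11.* In the setting of Lemma 8, the tuples that are dependent modulo $V$ form a constructible set defined over $F$. At the generic point of each of its finitely many components, some two coordinates are algebraically dependent. Multiplying these relations gives a nonzero $P\in F[X,Y]$. Thus:

$(*)$ Every $V+W_z$ is proper, and any $T$ seeds with $P(z_i,z_j)\ne0$ for all $i\ne j$ are independent modulo $V$.

We claim that there is $h=h(l,d,T)$ such that, in every field of characteristic greater than $h$, such $V$ and $P$ exist with $\deg P\le h$. Otherwise, take a counterexample for each $h$ and form a nonprincipal ultraproduct. It has characteristic zero, so $(*)$ holds there with $P$ of some finite degree. For a fixed degree, the existence of $V$ and $P$ is a first-order statement. It therefore holds in infinitely many of the counterexamples, a contradiction.

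Return to $\mathbb F$. Discard the at most $2h$ seeds $z$ for which $P(z,Y)$ or $P(X,z)$ is identically zero. Join two remaining seeds if $P$ vanishes on them in either order. This graph has maximum degree at most $2h$. So it has an independent set of size at least $(q-2h)/(2h+1)$. For large $q$ this set is $T$-free by $(*)$, and Theorem 8 gives the first claim with $c=1/(4h+2)$.

In a chain as described, each step from $k$ words to $w$ words therefore satisfies $k+1\le(w+1)^T$. With $r$ steps, this gives $l+1\le2^{T^r}$. □

## References

[ACFY24] G. Arnon, A. Chiesa, G. Fenzi, E. Yogev. "WHIR: Reed–Solomon Proximity Testing with Super-Fast Verification". Cryptology ePrint Archive, 2024.

[AHIV17] S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. "Ligero: Lightweight Sublinear Arguments Without a Trusted Setup". CCS 2017.

[BCGM26] S. Bordage, A. Chiesa, Z. Guan, I. Manzur. "All Polynomial Generators Preserve Distance with Mutual Correlated Agreement". CCC 2026. ePrint 2025/2051.

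[BCHKS25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. "On Proximity Gaps for Reed–Solomon Codes". ECCC TR25-169.

[BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. "Proximity Gaps for Reed–Solomon Codes". FOCS 2020.

[BGKS20] E. Ben-Sasson, L. Goldberg, S. Kopparty, S. Saraf. "DEEP-FRI: Sampling Outside the Box Improves Soundness". ITCS 2020.

[BGW88] M. Ben-Or, S. Goldwasser, A. Wigderson. "Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation". STOC 1988.

[CDM00] R. Cramer, I. Damgård, U. Maurer. "General Secure Multi-party Computation from any Linear Secret-Sharing Scheme". EUROCRYPT 2000.

[CWYZ26] A. Chiesa, G. Weissenberg, E. Yogev, K. Z. Zheng. "Affine Combiners for Reed-Solomon Proximity Gaps". arXiv:2611.15128.

[DHK15] I. Dinur, P. Harsha, G. Kindler. "Polynomially Low Error PCPs with polyloglog n Queries via Modular Composition". STOC 2015.

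[DP24] B. Diamond, J. Posen. "Proximity Testing with Logarithmic Randomness". IACR Communications in Cryptology, 2024.

[GG25] R. Goyal, V. Guruswami. "Optimal Proximity Gaps for Subspace-Design Codes and (Random) Reed-Solomon Codes". ECCC TR25-166.

[GKL24] Y. Gao, H. Kan, Y. Li. "Linear Proximity Gap for Linear Codes within the 1.5 Johnson Bound". Cryptology ePrint Archive, 2024.

[Jer26] F. G. Jeronimo. "Algorithmic List Decoding at Capacity and Optimal Proximity Gaps for Reed-Solomon Codes". arXiv:2609.05870.

[KKS20] T. Koana, C. Komusiewicz, F. Sommer. "Exploiting c-Closure in Kernelization Algorithms for Graph Problems". ESA 2020.

[LF26] "ListFold: Field-Agnostic Polynomial Commitment with Improved Mutual Correlated Agreement". arXiv:2612.20259.

[RS97] R. Raz, S. Safra. "A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP". STOC 1997.

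[RVW13] G. Rothblum, S. Vadhan, A. Wigderson. "Interactive Proofs of Proximity: Delegating Computation in Sublinear Time". STOC 2013.

[Zei24] H. Zeilberger. "Khatam: Reducing the Communication Complexity of Code-Based SNARKs". ePrint 2024/1843, including its later revisions.
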